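# The exact worst-case order of a pseudospectral method for coercive continuous-time fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Noori Skandari and Zhang minimize a ratio of two integrals by making both integrals states and collocating at the Legendre–Gauss–Lobatto points with tolerance $(N-1)^{3/2-m}$. Their convergence theorem assumes that the discrete solutions have a uniformly convergent subsequence. We study the method without this assumption, for problems with Lipschitz data and state Jacobian, a uniformly positive integrand in the denominator, and a globally coercive Hamiltonian. If the solution and costate have smoothness $m>17/6$, the global discrete minimizers converge uniformly with error $O(N^{17/12-m/2})$, and this exponent is best possible. For $2\le m\le 17/6$ convergence can fail, and for $m=2$ the assumed subsequence need not exist. We also give analytic problems whose solutions can be approximated to within $O(\rho^{-N})$, but whose control error is at least $c\rho^{-N/2}$ for every tolerance in $[0,1/5]$.

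*2020 Mathematics Subject Classification.* 49M25; 65K05; 90C32.

*Keywords.* Continuous-time fractional programming, Legendre pseudospectral method, Convergence rate, Lower bounds.

## 1. Introduction

A continuous-time fractional program asks for a control that minimizes the ratio of two integrals. The approach of Dinkelbach [4] replaces it by a one-parameter family of ordinary control problems. Yang, Noori Skandari and Zhang [13] avoid the parameter. They adjoin the two integrals as states and collocate the enlarged system at all $N+1$ Legendre–Gauss–Lobatto (LGL) points. The equations are relaxed by a tolerance $(N-1)^{3/2-m}$, where $m$ is the smoothness of the solution. Their convergence theorem gives no rate. It rests on their Assumption 1, which says that the discrete controls, state derivatives, initial values and optimal values converge uniformly along a subsequence.

The tolerance and the assumption come from the analysis of Gong, Ross, Kang and Fahroo [6]. Kang [8] removed the assumption and proved a rate for the cost, for feedback linearizable systems and with extra regularizing constraints in the discrete problem. For collocation at the Gauss points, Hager et al. [7] proved an error bound $O(N^{3/2-m})$ for local discrete minimizers. They assume a state and costate in $H^m$, local strong convexity and a small Jacobian. The LGL differentiation matrix is known to be singular, which affects the costate [5]. Recent work removes this defect by modifying the scheme [1, 14], and [1] observes numerically that the classical LGL control is much less accurate. We know of no earlier sharp rate for the controls of the relaxed scheme.

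We find this rate for the class of coercive problems defined in Section 2. The worst-case order of uniform convergence is exactly
$$\frac m2-\frac{17}{12}\qquad (m>17/6).$$
For $m=3$ the order is $1/12$, and for large $m$ it is about half the order proved for Gauss collocation. Within this class, Assumption 1 holds for every integer $m\ge3$ and can fail for $m=2$. No other choice of tolerances in $[0,1/5]$ raises the order above $m/2-5/4$.

The loss arises because each collocated integral imposes one hidden linear constraint on the nodal values of its integrand. The optimizer can meet this constraint either by giving up part of the tolerance or by placing a spike in the control near an endpoint. The exponent is found by comparing the costs of these two options.

Section 2 states the problem, and Section 3 describes the method and the hidden constraint. Section 4 constructs a nearly optimal feasible point. Section 5 proves the error bound, Section 6 proves the lower bounds, and Section 7 concludes.

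## 2. Problem statement

After rescaling time, the problem is
$$\text{Minimize}\quad J(x,u)=\frac{\int_{-1}^1 f(t,x,u)\,dt}{\int_{-1}^1 g(t,x,u)\,dt}\quad\text{subject to}\quad \dot x=h(t,x,u),\quad x(-1)=\alpha, \tag{1}$$
with $x(t)\in\mathbb R^n$ and a bounded measurable control $u(t)\in\mathbb R^l$. Let $y$ and $z$ be the running integrals of $f$ and $g$. Put $\mathbf x=(x,y,z)$, $\mathbf h=(h,f,g)$ and $\boldsymbol\alpha=(\alpha,0,0)$. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm, and we set $\omega(s)=\min\{s,s^2\}$.

**Definition 2.1.** Problem (1) is *coercive* if the following hold for some $\gamma>0$.

i) The maps $\mathbf h$ and $\partial_x\mathbf h$ are globally Lipschitz in $(t,x,u)$, and $g\ge\gamma$.

ii) There are an admissible pair $(x^*,u^*)$ with $u^*$ Lipschitz and a function $p\in C^1$ with $p(1)=0$ such that, with $\lambda^*=J(x^*,u^*)$ and
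$$\mathcal H(t,x,u)=f-\lambda^*g+p(t)\cdot h+\dot p(t)\cdot x,$$
we have for all $(t,x,u)$
$$\mathcal H(t,x,u)-\mathcal H(t,x^*(t),u^*(t))\ge\gamma\,\omega\big(|x-x^*(t)|+|u-u^*(t)|\big). \tag{2}$$

Condition (2) is a strict form of the classical sufficient condition in [9], and a global analogue of the convexity condition on the Hamiltonian in [7]. It asks only for linear growth at infinity, so it is compatible with Lipschitz data. Along an admissible pair, the left side of (2) integrates to $\int(f-\lambda^*g)\,dt$. Hence $(x^*,u^*)$ is the unique solution of (1).

Let $\varepsilon_N$ be the error of best uniform approximation of $(\dot{\mathbf x}^*,\dot p,u^*)$ by polynomials of degree less than $N$. For real $m\ge2$, we say that the problem has *smoothness $m$* if $\varepsilon_N=O(N^{1-m})$. For integer $m$, Jackson's theorem [3] gives this whenever $\mathbf x^*,p\in W^{m,\infty}$ and $u^*\in W^{m-1,\infty}$.

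Positive constants $c,C$ may depend on the problem, but never on $N$ or on the tolerance. We write $A\asymp B$ for $cB\le A\le CB$.

## 3. The Legendre pseudospectral method and its hidden constraint

Let $N\ge2$, let $P_N$ be the Legendre polynomial, and let $\tau_0<\dots<\tau_N$ be the zeros of $(1-t^2)P_N'$. The discrete-time problem with tolerance $\delta\ge0$ is to minimize $\lambda$ over $\lambda\in\mathbb R$ and polynomials $\mathbf X=(X,Y,Z)$, $U$ of degree at most $N$, subject to
$$\big|\dot{\mathbf X}(\tau_k)-\mathbf h(\tau_k,X(\tau_k),U(\tau_k))\big|\le\delta\quad(0\le k\le N),\qquad |\mathbf X(-1)-\boldsymbol\alpha|\le\delta, \tag{3}$$
$$|Y(1)-\lambda Z(1)|\le\delta. \tag{4}$$
We call it $(P_{N,\delta})$. The problem analyzed in [13] has
$$\delta=\delta_N:=(N-1)^{3/2-m},$$
and the computations there use $\delta=0$. A minimizer always means a global minimizer.

We use the following classical facts; see [12, §§7.3, 8.9, 15.3] and [11, Chapter 3]. The quadrature rule with weights $w_k=2/(N(N+1)P_N(\tau_k)^2)$ is exact up to degree $2N-1$. The sign of $P_N(\tau_k)$ is $\chi_k=(-1)^{N-k}$, and its modulus decreases strictly and symmetrically from the endpoints to the middle. With $\sigma_k=w_k|P_N(\tau_k)|$ and $k^*=1+\min\{k,N-k\}$,
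$$w_k\asymp \frac{k^*}{N^2},\qquad \sigma_k\asymp\frac{\sqrt{k^*}}{N^2},\qquad |P_N(\tau_k)|\asymp\frac1{\sqrt{k^*}},\qquad \tau_{k+1}-\tau_k\le \frac CN. \tag{5}$$
Expansion in Legendre polynomials gives, for $\deg q\le N$,
$$\|q\|_\infty\le (N+1)\|q\|_2\le (N+1)\Big(\sum_k w_kq(\tau_k)^2\Big)^{1/2}. \tag{6}$$

For a vector $v=(v_0,\dots,v_N)$, or a function with these nodal values, define
$$\Lambda v=\Lambda_Nv=\sum_k w_kP_N(\tau_k)v_k=\sum_k\chi_k\sigma_kv_k .$$

**Lemma 3.1.**

*i) The vector $v$ consists of the nodal values of a polynomial of degree less than $N$ if and only if $\Lambda v=0$.*

*ii) There are numbers $a_k\ge0$ with $a_{-1}=a_N=0$ and $\sigma_k=a_{k-1}+a_k$.*

*iii) We have $|\Lambda v|\le CN^{-1/2}\max_k|v_k|$ and $|\Lambda v|\le CN^{-3/2}\sum_k|v_{k+1}-v_k|$.*

*Proof.* If $\deg q<N$, then $\Lambda q=\int P_Nq=0$. Counting dimensions gives i).

Put $a_k=\sigma_k-\sigma_{k-1}+\dots\pm\sigma_0$. Since $\Lambda1=0$, we have $a_N=0$ and $a_k=\sigma_{k+1}-\sigma_{k+2}+\dots\pm\sigma_N$. The $\sigma_k$ increase toward the middle. The first formula therefore gives $a_k\ge0$ for $k\le N/2$, and the second gives it for the other $k$. This proves ii).

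Part iii) follows from (5) and the identity $\Lambda v=\sum_{k<N}\chi_ka_k(v_k-v_{k+1})$. □

Every component of $\dot{\mathbf X}$ must thus satisfy the hidden constraint $\Lambda\dot{\mathbf X}=0$. For $\delta>0$ put
$$\Gamma(d)=|d|^{4/3}N^{2/3}\delta^{-1/3}.$$
The next lemma identifies $\Gamma(d)$ as the cost of correcting a defect $d$ by means of the tolerance.

**Lemma 3.2.**

*i) If $0\le r_k\le2\delta$ for all $k$, then $\sum_kw_kr_k\ge c\,\Gamma(\Lambda r)$, with $c$ absolute.*

*ii) Let $N\ge8$, and let $\pi$ be a scalar function whose supremum norm and Lipschitz constant are at most $L$. For an absolute $c_0>0$, there is a continuous map $d\mapsto s(d)\in[-\delta,\delta]^{N+1}$ on $|d|\le c_0\delta N^{-1/2}$ such that $\Lambda s(d)=d$ and*
$$\sum_kw_k\big(\pi(\tau_k)s_k(d)+\delta|\pi(\tau_k)|\big)\le CL\big(\Gamma(d)+\delta/N\big). \tag{7}$$

*Proof.* i) We may assume $E=\sum w_kr_k>0$. For real $K>0$, separate the nodes with $k^*\le K$ from the others. By (5),
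$$|\Lambda r|\le C\delta K^{3/2}N^{-2}+CK^{-1/2}E .$$
The choice $K^2=EN^2/\delta$ gives $|\Lambda r|\le CE^{3/4}\delta^{1/4}N^{-1/2}$, which is the claim.

ii) Put $\theta_k=-\delta\operatorname{sign}\pi(\tau_k)$, $\theta_{-1}=\theta_0$, and
$$s_k(0)=(a_{k-1}\theta_{k-1}+a_k\theta_k)/\sigma_k .$$
Then $|s_k(0)|\le\delta$, and telescoping gives
$$\sum_{k<K}\chi_k\sigma_ks_k(0)=\chi_{K-1}a_{K-1}\theta_{K-1}. \tag{8}$$
In particular $\Lambda s(0)=0$. If $\theta_{k-1}=\theta_k$, the $k$th term of (7) vanishes at $d=0$. Otherwise $\pi$ has a zero in $[\tau_{k-1},\tau_k]$, so $|\pi(\tau_k)|\le CL/N$. This proves (7) for $d=0$.

For $d>0$, move $s_0$ continuously to $\delta\chi_0$, then $s_1$ to $\delta\chi_1$, and so on, stopping when $\Lambda s=d$. Each motion increases $\Lambda s$ strictly, so the stopping point depends continuously on $d$. After $K\le N/2$ entries have been moved completely, (8) and (5) give
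$$\Lambda s\ge\delta\sum_{k<K-1}\sigma_k\ge c\,\delta(K-1)^{3/2}N^{-2}.$$
For small $c_0$, the process therefore stops after changing $K\le 2+C(dN^2/\delta)^{2/3}\le N/2$ entries. The left side of (7) increases by at most
$$2\delta L\sum_{k<K}w_k\le CL\delta K^2N^{-2}\le CL\big(\delta N^{-2}+\Gamma(d)\big).$$
For $d<0$, move the entries toward $-\delta\chi_k$ instead. □

## 4. Feasibility of the discrete-time problem

A minimizer exploits the tolerance to lower $\lambda$. To estimate it, we need a feasible point that exploits the tolerance almost fully while keeping the exact control at the nodes.

Choose a polynomial $p_N$ of degree at most $N$ with $p_N(1)=0$ and $\|\dot p_N-\dot p\|_\infty\le\varepsilon_N$. Put $\mathbf p_N=(p_N,1,-\lambda^*)$. For a pair $(\mathbf X,U)$ satisfying (3), let $s_k$ and $s_*$ be the vectors inside the two norms in (3), and define
$$S=\sum_kw_k\big(\mathbf p_N(\tau_k)\cdot s_k+\delta|\mathbf p_N(\tau_k)|_1\big)+\mathbf p_N(-1)\cdot s_*+\delta|\mathbf p_N(-1)|_1\ \ge 0 .$$
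This number measures the part of the tolerance that is left unused.

**Theorem 4.1.** *(Feasibility) Let (1) be coercive. There are $C_0\ge1$ and $N_0$ with the following property. If $N\ge N_0$, $0<\delta\le1$ and $\delta\ge C_0\varepsilon_N$, then some pair $(\widetilde{\mathbf X},\widetilde U)$ satisfies (3) and*
$$\widetilde U(\tau_k)=u^*(\tau_k),\qquad\|\widetilde{\mathbf X}-\mathbf x^*\|_\infty\le C\delta,\qquad \widetilde S\le C\big(\varepsilon_N^{4/3}\delta^{-1/3}+\delta/N\big).$$

*Proof.* Choose $\mathbf X^\circ$ of degree at most $N$ with $\mathbf X^\circ(-1)=\boldsymbol\alpha$ and $\|\dot{\mathbf X}^\circ-\dot{\mathbf x}^*\|_\infty\le\varepsilon_N$. Let $L\ge1$ be a Lipschitz constant of $\mathbf h$, and put $R(t)=(8L+4)e^{2L(t+1)}$. Let $\mathcal K$ be the nonempty compact convex set of $\mathbb R^{n+2}$-valued polynomials $\xi$ of degree at most $N$ with
$$\xi(-1)=-\delta\operatorname{sign}\mathbf p_N(-1),\qquad|\dot\xi(\tau_k)|\le\delta R(\tau_k)\quad(0\le k\le N).$$
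The sign is taken componentwise.

**Step 1.** We show that for large $N$, independently of $\delta$, every $\xi\in\mathcal K$ satisfies
$$|\xi(t)|\le\delta\Big(2+\int_{-1}^tR\Big)\le\delta\Big(2+\frac{R(t)}{2L}\Big). \tag{9}$$
Put $B=\sqrt2\max R$. By exactness of the quadrature, each component has $\|\dot\xi_i\|_2\le\delta B$. The indicator functions of the intervals $[-1,t]$ form a compact subset of $L^2$. Hence there is a finite set of polynomials such that each indicator lies within $1/(3B)$ of one of them, say $q$. For $N\ge\deg q$,
$$|\xi_i(t)-\xi_i(-1)|\le\Big|\int_{-1}^1\dot\xi_iq\Big|+\frac\delta3\le\delta\sum_kw_kR(\tau_k)|q(\tau_k)|+\frac\delta3 .$$
The sum tends to $\int R|q|\le\int_{-1}^tR+1/3$. Only finitely many $q$ occur, so (9) follows.

**Step 2.** For $\xi\in\mathcal K$, let $\zeta$ be the $x$-part of $\mathbf X^\circ+\xi-\mathbf x^*$, and put
$$v(t)=\mathbf h(t,x^*+\zeta,u^*)-\dot{\mathbf X}^\circ(t).$$
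From (9) and $\varepsilon_N\le\delta$ we obtain
$$|v(t)|+\delta\le L|\zeta(t)|+2\delta\le\delta\big(4L+2+R(t)/2\big)\le\delta R(t). \tag{10}$$
Also $v=M\zeta+(\dot{\mathbf x}^*-\dot{\mathbf X}^\circ)$, where $M(t)=\int_0^1\partial_x\mathbf h(t,x^*+r\zeta,u^*)\,dr$. We have $\|\zeta\|_\infty+\|\dot\zeta\|_2\le C\delta$. Thus the supremum norm and total variation of $M$ are at most $C$, and the total variation of $M\zeta$ is at most $C\delta$. By Lemma 3.1 iii),
$$|\Lambda v|\le C\big(\delta N^{-3/2}+\varepsilon_NN^{-1/2}\big). \tag{11}$$
For large $C_0$ and $N_0$, this is at most $c_0\delta N^{-1/2}$.

**Step 3.** Apply Lemma 3.2 ii) in each component $i$, taking for $\pi$ the $i$th component of $\mathbf p_N$ and for $d$ that of $-\Lambda v$. This gives vectors $s_k$ with $|s_k|\le\delta$ and $\Lambda(v+s)=0$. By Lemma 3.1 i), there is a unique polynomial $T\xi$ of degree at most $N$ with
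$$(T\xi)(-1)=\xi(-1),\qquad(T\xi)'(\tau_k)=v(\tau_k)+s_k.$$
The map $T$ is continuous, and it maps $\mathcal K$ into itself by (10). Brouwer's theorem gives a fixed point $\xi$.

The polynomial $\widetilde{\mathbf X}=\mathbf X^\circ+\xi$ has residuals $s_k$, so it satisfies (3). It lies within $C\delta$ of $\mathbf x^*$ by (9). The two initial terms in $\widetilde S$ cancel. Finally, (7) and (11) give
$$\widetilde S\le C\big(\varepsilon_N^{4/3}\delta^{-1/3}+\delta N^{-4/3}+\delta/N\big).\qquad\square$$

## 5. Convergence of the method

**Theorem 5.1.** *(Convergence) Let (1) be coercive. There is $\delta_0>0$ with the following property. Suppose $N\ge N_0$, $0<\delta\le\delta_0$ and $\delta\ge C_0\varepsilon_N$, and put*
$$\Delta=\varepsilon_N^{4/3}\delta^{-1/3}+\delta/N+\delta^2 .$$
*Then $(P_{N,\delta})$ has a minimizer, and every minimizer satisfies*
$$|\lambda-\lambda^*|\le C\delta,\qquad\sum_kw_k\,\omega(e_k)\le C\Delta, \tag{12}$$
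*where $e_k=|X(\tau_k)-x^*(\tau_k)|+|U(\tau_k)-u^*(\tau_k)|$. If $N^2\Delta$ is sufficiently small, then also*
$$\|U-u^*\|_\infty+\|\mathbf X-\mathbf x^*\|_{C^1}\le CN\sqrt\Delta. \tag{13}$$

*Proof.* **Step 1.** Define $\mathcal H_N$ as $\mathcal H$ with $p_N$ in place of $p$. We have $Y(1)-\lambda^*Z(1)=\mathbf p_N(1)\cdot\mathbf X(1)$, and the quadrature is exact for $(\mathbf p_N\cdot\mathbf X)'$. Hence every pair satisfying (3) obeys
$$Y(1)-\lambda^*Z(1)=Q+S+\sum_kw_k\big[\mathcal H_N(t,X,U)-\mathcal H_N(t,x^*,u^*)\big]_{t=\tau_k},$$
where the number $Q$ does not depend on the pair.

The function $\mathcal H_N-\mathcal H$ has Lipschitz constant at most $C\varepsilon_N\le C\delta$ in $(x,u)$. Put $\Omega=\sum w_k\omega(e_k)$ and $\eta=\sum w_ke_k$. Then (2) gives
$$Y(1)-\lambda^*Z(1)\ge Q+\gamma\Omega-C\delta\eta. \tag{14}$$
The function $\mathcal H(t,\cdot,u^*(t))$ has a Lipschitz gradient and is minimal at $x^*(t)$. The pair of Theorem 4.1 therefore satisfies
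$$\widetilde Y(1)-\lambda^*\widetilde Z(1)\le Q+\widetilde S+C\delta^2\le Q+C\Delta. \tag{15}$$

**Step 2.** For small $\delta$, (3) implies $Z(1)\ge2\gamma-3\delta\ge\gamma$. The number $\tilde\lambda=(\widetilde Y(1)-\delta)/\widetilde Z(1)$ is thus a feasible value, and $|\tilde\lambda-\lambda^*|\le C\delta$. Any feasible point with $\lambda\le\tilde\lambda$ satisfies
$$Y(1)-\tilde\lambda Z(1)\le\delta=\widetilde Y(1)-\tilde\lambda\widetilde Z(1).$$
Moreover $|Z(1)-\widetilde Z(1)|\le C(\eta+\delta)$ by (3). Together with (14) and (15), these estimates give
$$\gamma\Omega\le C\Delta+C\delta\eta .$$
For small $\delta$ we have $C\delta e\le\frac\gamma2\omega(e)+C'\delta^2$ for all $e\ge0$. Hence $\Omega\le C\Delta$.

The feasible points with $\lambda\le\tilde\lambda$ therefore form a nonempty compact set, so a minimizer exists. Since $\Delta\le C\delta$, (15) gives $Q\ge-C\delta$. Then (4) and (14) give $(\lambda-\lambda^*)Z(1)\ge-C\delta$. This proves (12).

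**Step 3.** Since $w_k\ge cN^{-2}$, a small value of $N^2\Delta$ forces $e_k<1$ for all $k$. Then $\sum w_ke_k^2\le C\Delta$. By (3), the nodal errors of $\dot{\mathbf X}$ are at most $Ce_k+\delta$. Subtract from $U$ and $\dot{\mathbf X}$ the best polynomial approximations of $u^*$ and $\dot{\mathbf x}^*$, and apply (6). As $\varepsilon_N\le\delta\le\sqrt\Delta$, this gives (13). □

**Corollary 5.2.** *Let (1) be coercive and have smoothness $m>17/6$. For large $N$, minimizers of $(P_{N,\delta_N})$ exist and satisfy*
$$\|U-u^*\|_\infty+\|\mathbf X-\mathbf x^*\|_{C^1}\le CN^{17/12-m/2}.$$
*In particular, Assumption 1 of [13] holds along the whole sequence.*

*Proof.* We have $\varepsilon_N/\delta_N\to0$. The three terms of $\Delta$ are $O(N^{5/6-m})$, $O(N^{1/2-m})$ and $O(N^{3-2m})$, and the first of these bounds is the largest. □

## 6. Examples

Let $\phi(s)=\sqrt{1+s^2}-1$, so that $\phi(s)\asymp\omega(|s|)$. Our examples have one state and two controls $u,v$, and take the form
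$$\text{Minimize}\quad\frac{\int_{-1}^1\big(1+F(t,u)+\phi(x)+\phi(v)\big)dt}{\int_{-1}^1\big(1+G(t,u)\big)dt}\quad\text{subject to}\quad\dot x=v,\quad x(-1)=0. \tag{16}$$
The functions $F$ and $G$ depend on time through a *coefficient* $b$. By this we mean a Lipschitz function with $\int_{-1}^1b=0$ and $|b|\le1/4$.

**Lemma 6.1.**

*i) Let $\mu>2$ and $\beta\ge1$. There is a coefficient $b$ whose best uniform approximation error in degree less than $N$ is $O(N^{1-\mu})$, and such that*
$$|\Lambda_Nb|\asymp\beta N^{1/2-\mu}$$
*for infinitely many $N$, with constants independent of $\beta$. It belongs to $C^j$ for every integer $j<\mu-1$.*

*ii) There is a coefficient $b$ with $|\Lambda_Nb|\ge cN^{-21/10}$ for all large $N$.*

*Proof.* Fix an integer $\ell\ge1$ and put $\varphi_n=(1-t^2)^\ell T_{n-2\ell}$, where $T_j$ is the Chebyshev polynomial. Bernstein's inequality $(1-t^2)^{j/2}|T_n^{(j)}(t)|\le C_jn^j$ gives $\|\varphi_n^{(j)}\|_\infty\le Cn^j$ for $j\le\ell$. We have $\Lambda_N\varphi_n=0$ for $n<N$. Also $\Lambda_NP_N=2/N$, and $P_N$ has leading coefficient $2^{-N}\binom{2N}N$. Comparing leading coefficients gives
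$$|\Lambda_N\varphi_N|\asymp N^{-1/2}.$$

i) Take $\ell\ge\mu$ and $N_j=2^{2^j}$. Let $b$ be $\beta\sum_{j\ge j_0}N_j^{1-\mu}\varphi_{N_j}$ minus its mean, with $j_0$ so large that $|b|\le1/4$. The approximation and differentiability claims follow by summing the bounds on $\varphi_n$. At $N=N_j$, the functional $\Lambda_N$ annihilates the earlier terms. By Lemma 3.1 iii), the later terms contribute $O(\beta N_j^{-1/2}N_{j+1}^{1-\mu})$, which is negligible.

ii) We adapt the random-sign method of Salem and Zygmund [10]. Take $\ell=1$, $t_n=n^{-8/5}$ and $n_0=2^{j_0}$. For $M>n_0$, choose $c_M,c_{M-1},\dots,c_{n_0}$ in this order. If
$$\Big|\Lambda_n\sum_{n<i\le M}c_i\varphi_i\Big|\ge t_n|\Lambda_n\varphi_n|,$$
put $c_n=0$. Otherwise put $c_n=\pm2t_n$, with the sign given by a new fair coin. For every outcome, $b_M=\sum c_n\varphi_n$ satisfies
$$|\Lambda_Nb_M|\ge t_N|\Lambda_N\varphi_N|\ge cN^{-21/10}\qquad(n_0\le N\le M).$$

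Let $Q_j$ be the sum of $c_n\varphi_n'$ over $2^j\le n<2^{j+1}$. For fixed $t$, it is a sum of at most $2^j$ martingale differences, each bounded by $C2^{-3j/5}$. Azuma's inequality [2] gives
$$\mathbb P\big(|Q_j(t)|>2^{-j/20}\big)\le2\exp(-c\,2^{j/10}).$$
By Bernstein's inequality, $\|Q_j\|_\infty$ is at most twice the maximum of $|Q_j|$ on a fixed set of $O(2^j)$ points. For large $j_0$, independent of $M$, a union bound gives an outcome with $\|Q_j\|_\infty\le2\cdot2^{-j/20}$ for all $j\ge j_0$.

For these outcomes the $b_M$ are uniformly Lipschitz, and $|b_M|\le1/8$ if $j_0$ is large. Take a uniform limit along a subsequence and subtract its mean. □

We next record a comparison formula for (16). Suppose that $F\ge-1/2$, $G\ge-1/4$ and $0\le\delta\le1/5$. Then $Z(1)>0$ at every feasible point. Write $u_k$ for the nodal values of the first control, and $F_k,G_k$ for the values of $F,G$ at $(\tau_k,u_k)$. By (3) and Lemma 3.1 i),
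$$\dot Y(\tau_k)=1+F_k-\delta+r_k,\qquad\dot Z(\tau_k)=1+G_k+\delta-r_k',$$
where
$$r_k\ge0,\qquad0\le r_k'\le2\delta,\qquad\Lambda(F+r)=\Lambda(G-r')=0. \tag{17}$$

Call a vector $\tilde u$ *balanced* if the corresponding values satisfy $\Lambda\widetilde F=\Lambda\widetilde G=0$. A balanced vector gives a feasible point: take $X=0$, $v=0$, $r=r'=0$, $Y(-1)=-\delta$, $Z(-1)=\delta$, and the value
$$\tilde\lambda=\frac{2-4\delta+\sum w_k\widetilde F_k}{2+3\delta+\sum w_k\widetilde G_k}>0 .$$
Every feasible point has $Y(-1)\ge-\delta$ and $Z(-1)\le\delta$. Exactness of the quadrature and (4) therefore give
$$(\lambda-\tilde\lambda)Z(1)\ge\sum_kw_k\Big[(F_k-\tilde\lambda G_k)-(\widetilde F_k-\tilde\lambda\widetilde G_k)+r_k+\tilde\lambda r_k'\Big]. \tag{18}$$

**Example 6.2.** In (16), take
$$F=\phi(u),\qquad G=b(t)+\psi(u).$$
Here $b$ is a coefficient, and $\psi\in C^2$ satisfies $0\le\psi\le\phi/2$, vanishes for $u\le0$, and equals $u/4$ for large $u$. This problem is coercive, with zero optimal state and control, $p=0$ and $\lambda^*=1$. Indeed, the left side of (2) is $\phi(u)-\psi(u)+\phi(x)+\phi(v)$. The number $\varepsilon_N$ is the best approximation error of $b$.

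Suppose $d=\Lambda_Nb\ne0$. Let $i\in\{0,1\}$ satisfy $\chi_i=-\operatorname{sign}d$, and let $A$ be the least positive solution of $\sigma_i\psi(A)=|d|$. Thus $A$ is the height of a spike that cancels $d$. By (5),
$$\psi(A)\asymp N^2|d|,\qquad A\le C(1+N^2|d|), \tag{19}$$
with constants independent of $b$.

**Lemma 6.3.** *There is an absolute constant $C_1$ with the following property. In Example 6.2, let $\delta=\delta_N$ with $N$ large, and suppose*
$$\Gamma(d)\ge C_1N^{-2}\omega(A). \tag{20}$$
*Then every minimizer has a node with $u_k>0$ and*
$$\frac{\psi(u_k)}{\omega(u_k)}\ge c\,\frac{\psi(A)}{\omega(A)}.$$

*Proof.* Put $\tilde u_i=A$. Choose $\tilde u_{1-i}<0$ with $\sigma_{1-i}\phi(\tilde u_{1-i})=\sigma_i\phi(A)$, and set the other entries to zero. This vector is balanced, and
$$\sum w_k\phi(\tilde u_k)\le CN^{-2}\omega(A).$$
Since $d\to0$, the right side tends to zero by (19). Hence $\tilde\lambda\to1$.

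For large $N$ we thus have $\tilde\lambda\ge1/2$ and $\phi-\tilde\lambda\psi\ge\phi/4$. At a minimizer the left side of (18) is nonpositive. Therefore
$$\sum_kw_k\big(\phi(u_k)+r_k'\big)\le4\sum_kw_k\phi(\tilde u_k)\le CN^{-2}\omega(A), \tag{21}$$
with $C$ absolute.

Suppose that $\sum w_k\psi(u_k)<|d|/2$. Then (17) gives $|\Lambda r'|\ge|d|/2$, and Lemma 3.2 i) gives $\sum w_kr_k'\ge c\,\Gamma(d)$. For large $C_1$ this contradicts (20) and (21). Hence
$$\sum w_k\psi(u_k)\ge|d|/2\ge cN^{-2}\psi(A).$$
Comparing this sum with (21) proves the lemma. □

**Theorem 6.4.** *(Sharpness) Let $2\le m\le\mu<m+1$ and $\mu>2$, and put*
$$\kappa=\frac m2-\frac{17}{12}+\frac23(\mu-m).$$
*There is a coercive problem of smoothness $\mu$ such that, for infinitely many $N$, minimizers of $(P_{N,\delta_N})$ exist and all satisfy*
$$\|U-u^*\|_\infty\ge cN^{-\max\{\kappa,0\}} .$$

*Proof.* Use Example 6.2 with $b$ from Lemma 6.1 i), and consider the values of $N$ given there. Minimizers exist for large $N$ by Theorem 5.1. With constants independent of $\beta$,
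$$|d|\asymp\beta N^{1/2-\mu},\qquad\Gamma(d)\asymp\beta^{4/3}N^{-2-2\kappa}.$$

Suppose first that $\kappa>0$, and put $q=(\mu-5/2)/\kappa$. The condition $\mu<m+1$ is equivalent to $q>2$. We may therefore choose $\psi(u)=u^q$ for small $u>0$. By (19),
$$A\asymp\beta^{1/q}N^{-\kappa},\qquad N^{-2}\omega(A)\asymp\beta^{2/q}N^{-2-2\kappa}.$$
Since $2/q<4/3$, a sufficiently large fixed $\beta$ ensures (20). Take the node given by Lemma 6.3. Either $u_k$ exceeds a fixed positive number, or $u_k^{q-2}\ge cA^{q-2}$. In both cases $u_k\ge cN^{-\kappa}$.

Suppose now that $\kappa\le0$, and choose $\psi$ to vanish for $u\le1$. By (19), $N^{-2}\omega(A)\le C(N^{-2}+|d|)$. On the other hand,
$$\Gamma(d)\ge c\beta^{4/3}N^{-2},\qquad\Gamma(d)/|d|=(N^2|d|/\delta_N)^{1/3}\to\infty.$$
So (20) holds for large $\beta$ and $N$. Lemma 6.3 gives a node with $\psi(u_k)>0$, and hence $u_k>1$. □

With $\mu=m$, the theorem shows that both the rate and the threshold $17/6$ in Corollary 5.2 are exact. For $m=3$ it uses $q=6$ and gives an error of order $N^{-1/12}$. For integer $m\ge3$, taking $\mu$ slightly above $m$ shows that the exponent cannot be improved even when $\mathbf x^*\in C^m$.

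Theorem 6.4 leaves open whether some other subsequence converges. For $m=2$ this can be excluded.

**Theorem 6.5.** *Let $m=2$. There is a coercive problem with $\mathbf x^*\in W^{2,\infty}$ and $u^*=0$ such that $(P_{N,\delta_N})$ has minimizers for all large $N$, but no sequence of minimizers with $N\to\infty$ has uniformly convergent controls. Thus Assumption 1 of [13] fails.*

*Proof.* Use Example 6.2 with $b$ from Lemma 6.1 ii) and with $\psi=0$ for $u\le1$. Here $\delta_N\asymp N^{-1/2}$. For all large $N$,
$$\Gamma(d)\ge cN^{-59/30},\qquad\Gamma(d)/|d|\ge cN^{2/15}.$$
Hence (20) holds by (19), and every minimizer has $\|U\|_\infty>1$.

Since $\varepsilon_N=O(1/N)$, Theorem 5.1 shows that minimizers exist and that $\sum w_k\omega(|U(\tau_k)|)\to0$. Any uniform limit of the controls would therefore be zero, which is impossible. □

The last example shows that a different tolerance can help only a little.

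**Theorem 6.6.** *Let $b$ be a coefficient, and in (16) take $G=b(t)+\phi(u)$ and $F=2G$. This problem is coercive, with $u^*=0$. Let $N\ge2$ and $\Lambda_Nb\neq0$. For every $\delta\in[0,1/5]$, minimizers of $(P_{N,\delta})$ exist and all satisfy*
$$\|U\|_\infty\ge cN|\Lambda_Nb|^{1/2},$$
*with $c$ absolute.*

*Proof.* With $p=0$ and $\lambda^*=1$, the left side of (2) is $\phi(u)+\phi(x)+\phi(v)$. So the problem is coercive.

Put $d=\Lambda_Nb$, and let $\nu>0$ be the maximum over $k$ of $-\operatorname{sign}(d)P_N(\tau_k)$. The set $I$ of maximizing indices is contained in $\{0,1,N-1,N\}$. A vector $\tilde u$ supported at one index $i\in I$, with $\sigma_i\phi(\tilde u_i)=|d|$, is balanced. It satisfies $\sum w_k\phi(\tilde u_k)=|d|/\nu$ and $0<\tilde\lambda<2$.

At any feasible point, (17) gives $\Lambda(\phi(u)+r/2)=-d$. Hence
$$D:=\sum_kw_k\big(\phi(u_k)+r_k/2\big)-|d|/\nu\ge0,$$
and equality requires $\phi(u)+r/2$ to be supported on $I$. By (18),
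$$(\lambda-\tilde\lambda)Z(1)\ge(2-\tilde\lambda)D+\frac{\tilde\lambda}2\sum_kw_kr_k\ge0 .$$
Thus $\tilde\lambda$ is the minimum, and every minimizer has $D=0$ and $r=0$. It follows that $\sum_{k\in I}\sigma_k\phi(u_k)=|d|$. Since $\sigma_k\le CN^{-2}$ on $I$ and $\phi(s)\le s^2/2$, the bound follows. □

**Corollary 6.7.** *The following hold for every choice of tolerances in $[0,1/5]$.*

*i) For each $m>2$ there is a coercive problem of smoothness $m$ whose minimizers have control error at least $cN^{5/4-m/2}$ for infinitely many $N$.*

*ii) For each $\rho>1$ there is a coercive problem with real-analytic data and $\varepsilon_N=O(\rho^{-N})$ whose minimizers have control error at least $c\rho^{-N/2}$ for all $N\ge2$.*

*Proof.* For i), use Lemma 6.1 i) with $\mu=m$.

For ii), put $t_0=(\rho+\rho^{-1})/2$. Let $b$ be a small positive multiple of $1/(t_0-t)$, with its mean subtracted. Its Chebyshev coefficients are $O(\rho^{-n})$, so $\varepsilon_N=O(\rho^{-N})$.

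The polynomial $W=(t^2-1)P_N'$ satisfies $W'=N(N+1)P_N$. Hence $w_kP_N(\tau_k)=2/W'(\tau_k)$, and partial fractions give
$$\Lambda_N\frac1{t_0-t}=\frac2{W(t_0)} .$$
Bernstein's growth inequality [3] gives $|P_N'(t_0)|\le\rho^N\|P_N'\|_\infty\le N^2\rho^N$. Thus $|\Lambda_Nb|\ge cN^{-2}\rho^{-N}$, and Theorem 6.6 applies. □

**Remark 6.8.** Theorem 5.1 nearly matches both bounds. If $\varepsilon_N=O(\rho^{-N})$, taking $\delta$ to be a large multiple of $\rho^{-N}$ gives the error $O(N\rho^{-N/2})$. The base $\rho^{-1/2}$ is therefore exact. For smoothness $m>11/4$, taking $\delta=N^{7/4-m}$ gives the order $m/2-11/8$, against the limit $m/2-5/4$.

**Remark 6.9.** In all these examples the error is caused by collocating the two integrals. Suppose they are evaluated by LGL quadrature instead. The discrete ratio at the zero state and control is a number $\lambda_0$ tending to $1$, and for large $N$ the function $F-\lambda_0G$ is minimized only at $u=0$. The exact solution is then the unique discrete minimizer.

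## 7. Conclusions

For coercive problems of smoothness $m>17/6$, the convergence theorem of [13] holds without Assumption 1, and the worst-case order of uniform convergence is exactly $m/2-17/12$. For $2\le m\le17/6$ the full sequence of minimizers need not converge, and for $m=2$ no subsequence need converge. For analytic data, the method can lose half of the available digits at every tolerance in $[0,1/5]$.

Two questions remain. For $m>11/4$, the best order over all tolerances is located here only between $m/2-11/8$ and $m/2-5/4$. We have also not decided, for real $m$ with $2<m\le17/6$, when a convergent subsequence must exist.

## References

[1] G. Abadia-Doyle, W. W. Hager, A. V. Rao, *Integral form of Legendre-Gauss-Lobatto collocation for optimal control*, arXiv:2506.13938 (2025).

[2] K. Azuma, *Weighted sums of certain dependent random variables*, Tôhoku Math. J. **19** (1967), 357–367.

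[3] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[4] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci. **13** (1967), 492–498.

[5] D. Garg, M. Patterson, W. W. Hager, A. V. Rao, D. A. Benson, G. T. Huntington, *A unified framework for the numerical solution of optimal control problems using pseudospectral methods*, Automatica **46** (2010), 1843–1851.

[6] Q. Gong, I. M. Ross, W. Kang, F. Fahroo, *Connections between the covector mapping theorem and convergence of pseudospectral methods for optimal control*, Comput. Optim. Appl. **41** (2008), 307–335.

[7] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, SIAM J. Control Optim. **56** (2018), 1386–1411; arXiv:1607.02798.

[8] W. Kang, *On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems*, arXiv:0904.0833 (2009).

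[9] G. Leitmann, H. Stalford, *A sufficiency theorem for optimal control*, J. Optim. Theory Appl. **8** (1971), 169–174.

[10] R. Salem, A. Zygmund, *Some properties of trigonometric series whose terms have random signs*, Acta Math. **91** (1954), 245–301.

[11] J. Shen, T. Tang, L.-L. Wang, *Spectral Methods: Algorithms, Analysis and Applications*, Springer, Berlin, 2011.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[13] Y. Yang, M. H. Noori Skandari, J. Zhang, *A pseudospectral method for continuous-time nonlinear fractional programming*, Filomat **38** (2024), 1947–1961.

[14] Y. Zou, F. Jiang, *Re-examining the Legendre-Gauss-Lobatto pseudospectral methods for optimal control*, arXiv:2507.01660 (2025).
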